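# Sharp Regret Bounds for the Multi-Period Newsvendor Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A newsvendor must order stock in every period before seeing the demand. O'Neil and Chaudhary bounded the regret of a Weighted Majority algorithm for this problem in terms of the regret of the best fixed order. We determine the best possible bound of this kind, including its leading constant. Let $r$ be the selling price and $D$ the width of the demand range. If the best fixed order has regret at most $L$, then the minimax additional regret is $(\kappa+o(1))\sqrt{rDL}$ as $L\to\infty$, where

$$\kappa=\Big(e^{-1/2}+2\int_0^1e^{-x^2/2}\,dx\Big)^{-1}=0.4314\ldots$$

This holds for every cost ratio, with no limit on the number of periods. The constant exceeds the value $1/\sqrt{2\pi}$ familiar from prediction with two experts, so the hardest demand sequences do not stay at the ends of the range. We also find the optimal constant when $L$ is unknown. Finally, we give a simple algorithm which improves all three bounds of O'Neil and Chaudhary, including their bound for shifting orders.

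## 1 Introduction

In each of a series of periods, a vendor buys $x$ units of a perishable item at cost $c$ each and offers them at price $r$, where $0<c<r$. A demand $d\in[m,M]$ is then revealed, and the profit is $r\min\{d,x\}-cx$. The *regret* for the period is the profit lost relative to ordering exactly $d$:

$$(r-c)(d-x)_++c(x-d)_+ .$$

We make no stochastic assumption about the demands.

Without such an assumption, every algorithm can be forced to suffer regret in every period. A more informative target is the *static offline optimal* STOPT, which knows the demands but must use one order throughout. We let the name of an algorithm also denote its total regret, and call $\mathrm{ALG}-\mathrm{STOPT}$ the *excess* of ALG. For a randomized algorithm, regret means expected regret on a fixed sequence. We write $D=M-m$.

O'Neil and Chaudhary [13] adapted Weighted Majority [11] to this setting. With $n$ experts and update parameter $\beta$, their algorithm WMN satisfies, over $t$ periods,

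$$\mathrm{WMN}\le\frac{\mathbb C\ln n}{1-\beta}+\frac{\ln(1/\beta)}{1-\beta}\left(\frac{c(r-c)Dt}{nr}+\mathrm{STOPT}\right),\tag{1}$$

where $\mathbb C=D\max\{c,r-c\}$. They prove similar bounds for a shifting variant, WMNS, and for Follow the Perturbed Leader, FPL.

The dependence on $t$ in (1) is now known to be avoidable. A recent theorem of Sakaue [16] on online convex optimization implies an excess of $O(rD+\sqrt{rD\cdot\mathrm{STOPT}})$. That theorem gives the order of the excess, but not its constant.

## 2 Goals of This Paper

Our goal is to find the best guarantees that any algorithm can offer in place of (1). The answer depends on what is asked of the algorithm.

1. **A bound $L$ on STOPT is known.** The optimal excess is $(\kappa+o(1))\sqrt{rDL}$, with $\kappa=0.4314\ldots$ (Theorem 4.1). This is our main result.
2. **The guarantee must be linear in STOPT, as (1) is.** With multiplier $1+\epsilon$, the optimal additive term is $rD\big((1+\epsilon)^2/(16\epsilon)-O(\epsilon)\big)$. For a moving target, we find the optimal charge per unit of movement to within a factor $1+\epsilon$. One efficient algorithm attains both (Theorems 4.2 and 4.3).
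3. **Nothing is known in advance.** The optimal coefficient of $\sqrt{rD\cdot\mathrm{STOPT}}$ is $0.6534\ldots$ (Theorem 4.4).

In the last two cases, the lower bounds need only the demands $m$ and $M$. In the first, the adversary does strictly better by narrowing the range of demands as the game proceeds. Fluctuations in a narrow range cost STOPT little, so the budget $L$ lasts longer. The constant $\kappa$ comes from the best rule for narrowing.

Section 4 describes the algorithms, and Section 5 compares their bounds with those of [13]. The proofs are in the appendices.

## 3 Related Work

### The Newsvendor Problem

Scarf [17] studied ordering when only two moments of the demand are known. For adversarial demands over many periods, Levina et al. [10] applied the Weak Aggregating Algorithm, and Zhang, Vovk and Zhang [18] considered switching targets. Lugosi, Markakis and Neu [12] treated the case where only sales are observed. These adversarial guarantees grow with the number of periods.

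### Learning from Experts

Cover [3] solved the prediction of binary sequences with a fixed horizon. Abernethy, Warmuth and Yellin [1] and Filmus et al. [6] expressed the values of expert games with a loss budget through random walks and random branches of trees. Our Claim A.1 adapts their backward induction to real demands and unequal costs. Harvey et al. [7] found the optimal regret, $\gamma\sqrt t/2$, for two experts and an unknown horizon. Theorem 4.4 carries their constant and potential function, which also appear in Davis's inequality [4], over to our setting.

For nonsmooth convex losses, Paes Leme, Podimata and Schneider [14] gave a bound like (1) with an additive term logarithmic in $t$. The closest result to ours is Sakaue's [16], which removes that logarithm. It applies in any dimension and needs only one subgradient per period. It concerns a static target and is optimal up to constant factors. For moving targets, Pasteris et al. [15] obtained bounds of optimal order in terms of the lengths of the segments.

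We borrow several tools. The decomposition of quantile loss into threshold losses is standard [5]. Projected gradient steps against moving targets were analyzed by Herbster and Warmuth [8] and Zinkevich [19], and updating only after a loss is familiar from mistake-driven learning [9]. The narrowing problem is a singular control problem of the general type studied by Beneš, Shepp and Witsenhausen [2]. We are not aware of an earlier appearance of this particular problem or of $\kappa$.

## 4 Algorithms

All three algorithms below are deterministic. They observe each demand, and none needs to know the number of periods.

### BUDGET

This algorithm is given a number $L$ and is promised that $\mathrm{STOPT}\le L$. It assigns an allowance to each possible next demand, according to what a randomizing adversary could still achieve afterward. It then chooses an order which respects all of the allowances.

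Let $\mathcal E(L)$ be the minimax excess. That is, it is the infimum over randomized algorithms of the supremum of $\mathrm{ALG}-\mathrm{STOPT}$ over finite demand sequences with $\mathrm{STOPT}\le L$. Appendix A proves the following.

**Theorem 4.1.** *For all $0<c<r$ and $L\ge rD$,*

$$\kappa\sqrt{rDL}-5(rD)^{2/3}L^{1/3}\ \le\ \mathcal E(L)\ \le\ \kappa\sqrt{rDL}+10(rD)^{2/3}L^{1/3},$$

*where $1/\kappa=e^{-1/2}+2\int_0^1e^{-x^2/2}dx$. BUDGET achieves the upper bound.*

### LGN

The Layered Gradient Newsvendor treats each level $z$ in the demand range as a separate question: will the demand exceed $z$? It runs a gradient method on each question and adds up the answers. Levels lying between the same two past demands behave identically, so period $j$ takes $O(j)$ arithmetic operations.

For a sequence of orders $u=(u_1,\dots,u_t)$ in $[m,M]$, let $\mathrm{Reg}(u)$ be its total regret, and let $P(u)=\sum_{j<t}|u_{j+1}-u_j|$ be its total movement.

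**Theorem 4.2.** *For $\epsilon\in(0,1]$, LGN with parameter $\epsilon$ satisfies, for all demand sequences and all $u$,*

$$\mathrm{LGN}\le(1+\epsilon)\,\mathrm{Reg}(u)+\frac{(1+\epsilon)^2}{16\epsilon}\,r\big(D+4P(u)\big).$$

For STOPT we have $P(u)=0$. For SSTOPT, the best offline strategy that changes its order at most $k-1$ times, we have $D+4P(u)\le(4k-3)D$. Neither coefficient can be improved by much.

**Theorem 4.3.** *Let $\epsilon\in(0,1]$. Suppose a randomized algorithm satisfies*

$$\mathrm{ALG}\le(1+\epsilon)\mathrm{Reg}(u)+B_0\,rD+B_1\,rP(u)$$

*for all demand sequences and all $u$. Then*

$$B_0\ge\frac{(1+\epsilon)^2}{16\epsilon}-\frac\epsilon4,\qquad B_1\ge\frac{1+\epsilon}{4\epsilon}.$$

*The bound on $B_0$ holds even if the guarantee is required only for constant $u$.*

Both theorems are proved in Appendix B.

### ANYTIME

This algorithm uses the layers of LGN, with a rule like that of BUDGET on each layer. It has no parameters. Let $\gamma=1.3069\ldots$ be the positive solution of $x\int_0^xe^{y^2/2}dy=e^{x^2/2}$. Appendix C proves the following.

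**Theorem 4.4.** *On every demand sequence,*

$$\mathrm{ANYTIME}\le\mathrm{STOPT}+\frac\gamma2\sqrt{rD\cdot\mathrm{STOPT}}+\frac52\,rD .$$

*No randomized algorithm has such a guarantee with a coefficient smaller than $\gamma/2$, whatever its additive constant.*

## 5 Comparisons

### 5.1 Algorithm Parameters

Theorem 4.2 improves each of the three bounds in [13], for every $n\ge2$ and every choice of the other parameters.

For WMN, take $\epsilon=(1-\beta)/2$, so that $1+\epsilon\le\ln(1/\beta)/(1-\beta)$. Our additive term is at most $9rD/(32(1-\beta))$. Since $\mathbb C\ge rD/2$, this is less than the first term of (1) alone.

For WMNS with weight limit $\delta$, take the same $\epsilon$. Our additive term is at most $9krD/(8(1-\beta))$. The first term of the bound in [13] is

$$\frac{k\,\mathbb C\ln(n/(\beta\delta))}{(1-\beta)(1-\delta)},$$

which is larger because $\ln(2/\delta)>\frac94(1-\delta)$. The multiplier of SSTOPT in that bound is larger as well.

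For FPL, use the same $\epsilon$ as FPL does. Our additive term is at most $rD/(4\epsilon)$, compared with a first term of $4\mathbb C(1+\ln n)/\epsilon$.

In all three cases, the term proportional to $t$ disappears.

### 5.2 Problem Parameters

The basic experiment in [13] has $r=4$, $c=1$, $[m,M]=[10,100]$, $t=100$, $n=32$ and $\beta=1/2$. The right side of (1) is then about $1.386\,\mathrm{STOPT}+2164$. With the same multiplier, LGN has an additive term below $112$. By Theorem 4.3, no algorithm can bring this below $77$ for all horizons.

Given a bound $L$ on STOPT, we can tune LGN by taking $\epsilon=\sqrt{rD/(16L+rD)}$. Its excess is then at most $\frac12\sqrt{rDL}+\frac14rD$, whose leading term is within $16\%$ of the optimum.

If the demands are restricted to $\{m,M\}$, an excess of $(0.3989\ldots+o(1))\sqrt{rDL}$ is achievable (Corollary A.3). Intermediate demands therefore make the problem strictly harder.

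## 6 Conclusion

We have found the optimal leading constants for competing with the best fixed order, both with and without a known bound on its regret. LGN is nearly optimal among linear guarantees, for moving targets as well as fixed ones.

BUDGET and ANYTIME are defined through value functions, and we make no claim about their running time. It would be useful to attain $\kappa$ with an algorithm as simple as LGN. We also leave open the true size of the second term in Theorem 4.1, and the optimal constants when only sales are observed.

## A BUDGET Operation and Bounds

### Definitions

In all of the appendices we rescale $[m,M]$ to $[0,1]$ and measure regret in units of $rD$. Put $h=c/r$, $b=1-h$ and $\mu=bh\le1/4$. The regret of order $x$ on demand $d$ becomes

$$\ell(x,d)=b(d-x)_++h(x-d)_+ .$$

**Layers.** For $z\in[0,1)$, write $d^z=\mathbf 1\{d>z\}$. For $x,d\in[0,1]$,

$$\ell(x,d)=\int_0^1\ell(x^z,d^z)\,dz.\tag{2}$$

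On layer $z$, always ordering $0$ has regret $U_0(z)=b\,\#\{j:d_j>z\}$, and always ordering $1$ has regret $U_1(z)=h\,\#\{j:d_j\le z\}$. Since $U_0-U_1$ is nonincreasing in $z$, a single fixed order makes the better choice on every layer. Hence

$$\mathrm{STOPT}=\int_0^1\min\{U_0(z),U_1(z)\}\,dz.\tag{3}$$

Adding a period never decreases STOPT.

**Coins.** Let $\xi_1,\xi_2,\dots$ be independent, each equal to $b$ with probability $h$ and to $-h$ with probability $b$. They have mean $0$ and variance $\mu$. Let $S_j=\xi_1+\dots+\xi_j$.

Suppose that for $j$ periods a layer has demand $1$ exactly when the coin is $b$. Then $U_0=\mu j+bS_j$ and $U_1=\mu j-hS_j$. Their minimum is

$$Q_j:=\mu j+\tfrac12(b-h)S_j-\tfrac12|S_j|\ \le\ \mu j.\tag{4}$$

**Plans.** A *plan* is an adversary which lasts a bounded number of periods. Before period $j$, as a function of the past demands, it either stops or names two points $a_j\le a_j'$ in $[0,1]$. The demand is $a_j'$ if $\xi_j=b$, and $a_j$ otherwise. Let $N$ be the number of periods played, and put

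$$\Lambda_j=\mu\sum_{i\le j}(a_i'-a_i),\qquad\Lambda=\Lambda_N.$$

A plan has finitely many outcomes, so the integrals over $z$ below are finite sums.

Every order in $[a_j,a_j']$ has expected regret $\mu(a_j'-a_j)$, and other orders do no better. Thus every algorithm satisfies

$$E[\mathrm{ALG}]\ge E[\Lambda]\tag{5}$$

against every plan.

### Algorithm BUDGET

The algorithm comes from the following converse of (5).

**Claim A.1.** *Let $\mathcal S$ be a nonempty set of finite demand sequences, closed under taking prefixes, and let $\Phi:\mathcal S\to\mathbb R$. Suppose $E[\Lambda]\le E[\Phi(d_1,\dots,d_N)]$ for every plan whose outcomes all lie in $\mathcal S$. Then some deterministic algorithm, with orders in $[0,1]$, has regret at most $\Phi$ on every sequence in $\mathcal S$.*

*Proof.* For a history $H\in\mathcal S$, let $V(H)$ be the infimum of $E[\Phi-\Lambda]$ over plans which continue from $H$ and stay in $\mathcal S$. Here $\Phi$ is evaluated on the whole sequence, and $\Lambda$ counts only the new periods. Stopping at once gives $V(H)\le\Phi(H)$, and by assumption $V(\emptyset)\ge0$.

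If $a\le a'$ and both extensions $Ha$ and $Ha'$ lie in $\mathcal S$, then naming this pair first gives

$$V(H)\le bV(Ha)+hV(Ha')-\mu(a'-a).$$

Taking $a=a'$ shows that $V$ does not decrease along a sequence. So $V$ is finite, and the allowances $f(d)=V(Hd)-V(H)$ are nonnegative. After division by $\mu$, the inequality reads

$$f(a)/h+f(a')/b\ge a'-a.$$

The orders with $\ell(x,d)\le f(d)$ form the interval $[d-f(d)/b,\ d+f(d)/h]$. The last inequality shows that any two of these intervals meet. Each also meets $[0,1]$, since it contains $d$. Pairwise intersecting compact intervals have a common point, and the algorithm orders the least common point in $[0,1]$. On a sequence $H$, its total regret is at most $V(H)-V(\emptyset)\le\Phi(H)$. ∎

For $L\ge1$, BUDGET is the algorithm of Claim A.1 with

$$\mathcal S=\{\mathrm{STOPT}\le L\},\qquad\Phi=\mathrm{STOPT}+\kappa\sqrt L+10L^{1/3}.$$

We verify the hypothesis in Section A.1.

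### Analysis

Both directions of Theorem 4.1 use the same potential. Define

$$g(x)=e^{-x^2/2}+x\int_0^xe^{-y^2/2}dy,\qquad v(\theta,s)=\sqrt\theta\,g(s/\sqrt\theta),$$

$$W(w,R,s)=\kappa\,w\,v(R/w,s).$$

Here $w\in(0,1]$ will be the width of the layers still in play, and $R>0$ the remaining budget. We extend $W$ continuously by $W(0,R,s)=0$.

**Reducing the width.** Put $\theta=R/w$ and $x=|s|/\sqrt\theta$. Differentiation gives

$$v_\theta=\tfrac12v_{ss}=\frac{e^{-x^2/2}}{2\sqrt\theta}.$$

For $s\ne0$, it follows that

$$\frac{\partial W}{\partial w}=\kappa(v-\theta v_\theta)=\kappa\,G(x)\frac{|s|}2,\qquad G(x)=\frac{e^{-x^2/2}}x+2\int_0^xe^{-y^2/2}dy .$$

Since $G'(x)=e^{-x^2/2}(1-x^{-2})$, the minimum of $G$ is $G(1)=1/\kappa$. Also $G'(x)\le2(x-1)$ for $x\ge1$. Therefore

$$\frac{\partial W}{\partial w}\ge\frac{|s|}2\ \text{ always},\qquad\frac{\partial W}{\partial w}\le\big(1+(x-1)^2\big)\frac{|s|}2\ \text{ if }x\ge1.\tag{6}$$

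For $s=0$ the first inequality is immediate.

**Playing a period.** Further differentiation gives $|v_{sss}|\le1/\theta$ and $|v_{\theta\theta}|\le\theta^{-3/2}/4$. Let $\theta\ge1$ and $\theta'=\theta-\mu\ge3\theta/4$. By Taylor's theorem and $E|\xi|^3\le\mu$,

$$\big|E\,v(\theta',s+\xi)-v(\theta',s)-\mu v_\theta(\theta',s)\big|\le\frac\mu{6\theta'},$$

$$\big|v(\theta,s)-v(\theta',s)-\mu v_\theta(\theta',s)\big|\le\frac{\mu^2}{8\theta'^{3/2}}.$$

The right sides sum to at most $\mu/\theta$. So for $R\ge1$,

$$\big|E\,W(w,R-\mu w,s+\xi)-W(w,R,s)\big|\le\mu w/R.\tag{7}$$

**Claim A.2.** *Let $1=w_{-1}\ge w_0\ge\dots\ge w_n=0$, where $w_j$ depends only on the first $j$ coins. Fix $R_0>0$ and $K\ge1$, and put $R_{j+1}=R_j-\mu w_j$. Suppose $R_j\ge K$ whenever $w_j>0$. Then the drops*

$$\Delta_j=W(w_{j-1},R_j,S_j)-W(w_j,R_j,S_j)$$

*satisfy*

$$\Big|E\sum_{j=0}^n\Delta_j-\kappa\sqrt{R_0}\Big|\le R_0/K .$$

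*Proof.* All of the $R_j$ are positive. Rearranging the sum gives

$$\sum_{j=0}^n\Delta_j=W(1,R_0,0)+\sum_{j<n}\big[W(w_j,R_{j+1},S_{j+1})-W(w_j,R_j,S_j)\big].$$

The first term is $\kappa\sqrt{R_0}$. By (7), the conditional mean of the $j$th bracket is at most $\mu w_j/K$ in absolute value. Finally, $\mu\sum_jw_j\le R_0$. ∎

From now on, $K=L^{2/3}\ge1$.

### A.1 Bounding Every Plan

Fix a plan with $\mathrm{STOPT}\le L$ on every outcome. We must show that

$$E[\Lambda-\mathrm{STOPT}]\le\kappa\sqrt L+10L^{1/3}.$$

The plan's intervals need not be nested. We will show, however, that a layer which has spent long enough outside them can be treated as permanently removed.

For a layer $z$, let $T^{\rm in}_j$, $T^+_j$ and $T^-_j$ be $\mu$ times the number of periods $i\le j$ with $a_i\le z<a_i'$, with $z<a_i$, and with $z\ge a_i'$, respectively. Let $Z_j$ be the sum of the coins from periods of the first kind. We suppress $z$ in the notation, and omit the time index when it is $N$.

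The processes $Z_j$ and $S_j-Z_j$ are martingales whose conditional variances sum to $T_j^{\rm in}$ and $T_j^++T_j^-$, respectively. In particular,

$$\int T^{\rm in}dz=\Lambda,\qquad E\int Z^2dz=E\Lambda.$$

Counting the three kinds of period gives

$$U_0=T^{\rm in}+bZ+T^+/h,\qquad U_1=T^{\rm in}-hZ+T^-/b.$$

By (3),

$$\Lambda-\mathrm{STOPT}\le\int\Big[\tfrac12(h-b)Z+\max\big\{-\tfrac12Z-T^+,\ \tfrac12Z-T^-\big\}\Big]dz\le\int|Z|\,dz.\tag{8}$$

**Step 1: capping $\Lambda$.** By (8) and Cauchy–Schwarz, $E\Lambda\le L+\sqrt{E\Lambda}$. Hence $E\Lambda\le2L+1\le3L$. Using (8) again, with the inequality $(y-K)_+\le y^2/(4K)$,

$$E(\Lambda-L-K)_+\le\frac1{4K}E\int Z^2dz\le\tfrac34L^{1/3}.$$

Now stop the plan early, as soon as $\Lambda_j\ge L+K$. This cannot increase STOPT, and it reduces $\Lambda$ by at most $(\Lambda-L-K)_+$. At a cost of $\frac34L^{1/3}$, we may therefore assume that

$$\Lambda\le L+K+\tfrac14$$

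on every outcome.

**Step 2: removing layers.** Let $\tau=\tau(z)$ be the first $j$ with $\max\{T_j^+,T_j^-\}\ge K$, or $N$ if there is no such $j$. Then $T_\tau^++T_\tau^-\le2K+\frac14\le\frac94K$.

Define a sign $\eta$, known at time $\tau$, as follows. It is $+1$ if $T^+_\tau\ge K$, and $-1$ if $T^-_\tau\ge K$. Otherwise $\tau=N$, and $\eta$ is the sign of $Z$. In each case,

$$\max\big\{-\tfrac12Z-T^+,\ \tfrac12Z-T^-\big\}\le\tfrac12\eta Z+(|Z|-K)_+\le\tfrac12\eta Z+\frac{Z^2}{4K}.$$

By optional stopping, $EZ=0$ and

$$E[\eta Z]=E[\eta Z_\tau]\le E|S_\tau|+\sqrt{E(S_\tau-Z_\tau)^2}\le E|S_\tau|+\tfrac32\sqrt K.$$

Substituting in (8),

$$E[\Lambda-\mathrm{STOPT}]\le\tfrac12E\int|S_{\tau(z)}|\,dz+\tfrac32L^{1/3}.\tag{9}$$

**Step 3: applying the potential.** Let $w_j$ be the measure of $\{z:\tau(z)>j\}$. Since $\mu\tau=T_\tau^{\rm in}+T_\tau^++T_\tau^-$, on every outcome we have

$$\mu\sum_{j\ge0}w_j=\int\mu\tau\,dz\le\Lambda+2K+\tfrac14\le L+4K.$$

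So Claim A.2 applies with $R_0=L+5K$. By the first part of (6),

$$\tfrac12E\int|S_{\tau(z)}|\,dz=\tfrac12E\sum_j(w_{j-1}-w_j)|S_j|\le E\sum_j\Delta_j\le\kappa\sqrt{L+5K}+L^{1/3}+5.$$

Now $\kappa\sqrt{L+5K}\le\kappa\sqrt L+1.1L^{1/6}$. Adding the error terms from Step 1 and (9), and using $L\ge1$, the original plan satisfies

$$E[\Lambda-\mathrm{STOPT}]\le\kappa\sqrt L+10L^{1/3}.$$

With Claim A.1, this proves the upper bound in Theorem 4.1.

**Corollary A.3.** *Fix $r$ and $c$. If all demands lie in $\{m,M\}$ and $\mathrm{STOPT}\le L$, then an excess of $(1/\sqrt{2\pi}+o(1))\sqrt{rDL}$ is achievable as $L\to\infty$.*

*Proof.* Restrict $\mathcal S$ to binary sequences. All layers then agree, so $\tau$ is a single stopping time bounded by $n=\lfloor(L+4K)/\mu\rfloor$. By optional stopping and the central limit theorem,

$$E|S_\tau|\le E|S_n|=(1+o(1))\sqrt{2L/\pi}.$$

Use this in (9) in place of Step 3. ∎

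### A.2 Narrowing the Range

We now construct a plan which nearly attains the bound. It maintains a *live interval*, initially $[0,1]$. Fix a large integer $n$, and put $w_{-1}=1$ and $R_0=L$. After $j\ge0$ periods, the plan acts as follows.

- If $R_j\le K$ or $j=n$, it stops. We set $N=j$, and $w_i=0$ for $i\ge j$.
- Otherwise it sets $w_j=\min\{w_{j-1},R_j/S_j^2\}$, reading $R_j/0$ as $\infty$. It trims the live interval to width $w_j$, from below if $S_j>0$ and from above if $S_j<0$. It then names the two endpoints.

As before, $R_{j+1}=R_j-\mu w_j$.

**The plan respects the budget.** Let $\tau(z)$ be the time at which layer $z$ is trimmed, or $N$ if it never is. Until that time the layer follows the coins. If it is trimmed when $S_\tau>0$, then $U_1<U_0$ and all its later demands are $1$, so the minimum in (3) never changes again. The case $S_\tau<0$ is symmetric. By (4),

$$\mathrm{STOPT}=\int Q_{\tau(z)}\,dz\le\int\mu\tau(z)\,dz=\Lambda=L-R_N\le L.$$

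By (4) and optional stopping, we also have

$$E[\Lambda-\mathrm{STOPT}]=\tfrac12E\sum_j(w_{j-1}-w_j)|S_j|=:C_n .$$

**Trimming loses little potential.** Let $1\le j\le N$, and put $\theta=R_{j-1}/w_{j-1}\ge K$. The trimming rule ensures that $|S_{j-1}|\le\sqrt\theta$. Hence

$$|S_j|\sqrt{w_{j-1}/R_j}\le\frac{\sqrt\theta+1}{\sqrt{\theta-1/4}}\le1+\frac2{\sqrt K}.$$

During a trim, the quantity $x$ in (6) therefore stays in $[1,1+2/\sqrt K]$. This gives

$$\Delta_j\le(1+4/K)\cdot\tfrac12(w_{j-1}-w_j)|S_j|\qquad(j<N).$$

At time $N$ we have $x\le3$, so $\Delta_N\le\kappa\,g(3)\sqrt{R_N}\le2\sqrt{R_N}$. Claim A.2 now yields

$$\kappa\sqrt L-L/K\le(1+4/K)\,C_n+2E\sqrt{R_N}.\tag{10}$$

**The budget is eventually spent.** Consider the same rule without the cutoff $n$. While $R_j>K$, we have

$$w_j\ge1/\max\{1,S_1^2,\dots,S_j^2\}.$$

By the law of the iterated logarithm, this maximum is almost surely $O(j\ln\ln j)$. The lower bounds on $w_j$ thus have an infinite sum, so $R_j\le K$ occurs at a finite time almost surely. By bounded convergence, $\limsup_{n\to\infty}E\sqrt{R_N}\le\sqrt K$.

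It follows from (10) that

$$\sup_nC_n\ge\frac{\kappa\sqrt L-3L^{1/3}}{1+4/K}\ge\kappa\sqrt L-5L^{1/3}.$$

The plan does not look at the vendor's orders. By (5), every randomized algorithm therefore has excess at least $C_n$ on some fixed outcome of the plan. This completes the proof of Theorem 4.1. ∎

## B LGN Operation and Bounds

### Definitions

A *binary algorithm* is a deterministic algorithm which orders amounts in $[0,1]$ against demands in $\{0,1\}$. Its *layered version* runs one copy on $d_1^z,d_2^z,\dots$ for each $z$. If these copies order $p^z$, the layered version orders $x=\int p^zdz$.

Since $\ell$ is jointly convex and $d=\int d^zdz$, Jensen's inequality gives

$$\ell(x,d)\le\int\ell(p^z,d^z)\,dz.\tag{11}$$

For a binary demand $y$, put $\xi=y-h\in\{b,-h\}$. Define $\lambda(q,y)=by-q\xi$ for all real $q$. This is affine in $q$, and equals $\ell(q,y)$ when $q\in[0,1]$. Checking the two values of $y$ shows that $\lambda(h,y)=\xi^2$.

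### Algorithm LGN

LGN is the layered version of the following binary algorithm. It keeps a number $q$ in the interval $J=[-\epsilon h,\ 1+\epsilon b]$, starting at the midpoint. It orders the point $p$ of $[0,1]$ nearest to $q$. If the demand $y$ equals $p$, it does nothing. Otherwise it replaces $q$ by the point of $J$ nearest to $q+2\epsilon\xi$.

### Analysis

First consider one layer and a binary comparison sequence $u$. Periods with $p=y$ cause no regret and no update. Deleting them cannot increase $\mathrm{Reg}(u)$ or $P(u)$, so we may assume there are none.

In the remaining periods, $\ell(p,y)\le\lambda(q,y)$. Indeed, if $y=1$ then $p<1$, so $q\le p$. If $y=0$ then $p>0$, so $q\ge p$.

Stretch the comparison sequence to $u_j^*=(1+\epsilon)u_j-\epsilon h$, which is an endpoint of $J$. Because $\lambda$ is affine,

$$\lambda(u_j^*,y_j)=(1+\epsilon)\ell(u_j,y_j)-\epsilon\xi_j^2.$$

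Projection onto $J$ does not increase the distance to $u_j^*$. Expanding $(q_j+2\epsilon\xi_j-u_j^*)^2$ therefore gives

$$\lambda(q_j,y_j)-\lambda(u_j^*,y_j)=\xi_j(u_j^*-q_j)\le\frac{(q_j-u_j^*)^2-(q_{j+1}-u_j^*)^2}{4\epsilon}+\epsilon\xi_j^2.$$

When we add the last two displays, the terms $\epsilon\xi_j^2$ cancel. Now sum over $j$. The initial squared distance is $(1+\epsilon)^2/4$, and each change in $u$ adds at most $(1+\epsilon)^2$ to the telescoping sum. Thus

$$\sum_j\ell(p_j,y_j)\le(1+\epsilon)\mathrm{Reg}(u)+\frac{(1+\epsilon)^2}{16\epsilon}\big(1+4P(u)\big).$$

For a general $u$, apply this to $u^z$ on each layer and integrate. By (2), (11) and the identity $\int P(u^z)\,dz=P(u)$, we obtain Theorem 4.2. ∎

### B.1 Limits of Linear Bounds

Let the demands be binary and follow the coins. Any algorithm then has expected regret at least $\mu EN$ at an integrable stopping time $N$. By (4) and Wald's identities,

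$$EQ_N=\mu EN-\tfrac12E|S_N|,\qquad\mu EN=ES_N^2.\tag{12}$$

**The constant $B_0$.** Put $a=(1+\epsilon)/(4\epsilon)\ge\frac12$, and stop as soon as $|S_j|\ge a-\frac12$. This time is integrable, and $|S_N|$ is within $\frac12$ of $a$. The assumed guarantee and (12) give

$$B_0\ge E\Big[\frac{1+\epsilon}2|S_N|-\epsilon S_N^2\Big]=\frac{(1+\epsilon)^2}{16\epsilon}-\epsilon E(|S_N|-a)^2\ge\frac{(1+\epsilon)^2}{16\epsilon}-\frac\epsilon4 .$$

**The constant $B_1$.** Increasing $B_1$ preserves the guarantee, so it suffices to treat $B_1>0$. Put $a=2B_1/(1+\epsilon)$ and fix a horizon $t$.

Let $X_0=0$, and let $X_j$ be the point of $[0,a]$ nearest to $X_{j-1}+\xi_j$. Let $o_j^+\le b$ and $o_j^-\le h$ be the amounts cut off at the top and at the bottom, and put $O=\sum_{j\le t}o_j^+$.

Set $u_j=1$ if the first cut in periods $j,\dots,t$ exists and is at the top. Otherwise set $u_j=0$. Each maximal run of ones begins with $X=0$, ends with $X=a$, and contains no bottom cut. Every top cut lies in such a run. If there are $\nu$ runs, then

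$$\sum_ju_j\xi_j=O+a\nu,\qquad P(u)\le2\nu.$$

Since $E\,\mathrm{Reg}(u)=\mu t-E\sum_ju_j\xi_j$, the guarantee implies

$$(1+\epsilon)EO\le\epsilon\mu t+B_0 .$$

On the other hand,

$$(X_{j-1}+\xi_j)^2-X_j^2\le(2a+b)o_j^++ho_j^-,$$

and $E\sum_jo_j^-=EO+EX_t\le EO+a$. Summing and taking expectations gives

$$\mu t\le a^2+a+(2a+1)EO.$$

Combining the two bounds on $EO$ and letting $t\to\infty$ gives $1+\epsilon\le\epsilon(2a+1)$. Hence $a\ge1/(2\epsilon)$, that is, $B_1\ge(1+\epsilon)/(4\epsilon)$. This proves Theorem 4.3. ∎

## C ANYTIME Operation and Bounds

### Definitions

We embed the coins in a standard Brownian motion $B$. Put $\sigma_0=0$, and let $\sigma_j$ be the first time after $\sigma_{j-1}$ at which $B-B_{\sigma_{j-1}}$ reaches $b$ or $-h$. Then we may take $S_j=B_{\sigma_j}$. The pairs $(\sigma_j-\sigma_{j-1},\xi_j)$ are independent and identically distributed, with $E\sigma_1=\mu$ and $E\sigma_1^2<\infty$.

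Brownian motion started at $x\in(0,1)$ has mean exit time $(1-x^2)/3$, given that it exits at $1$. This follows by stopping the martingale $B_s^3-3sB_s$. Consequently,

$$E[\sigma_1\mid\xi_1=b]=\frac{b(1+h)}3,\qquad E[\sigma_1\mid\xi_1=-h]=\frac{h(1+b)}3.\tag{13}$$

### Algorithm ANYTIME

Apply Claim A.1 to the set of all finite binary sequences, with

$$\Phi=\mathrm{STOPT}+\frac\gamma2\sqrt{\mathrm{STOPT}}+\frac52.$$

ANYTIME is the layered version of the resulting binary algorithm. We verify the hypothesis of Claim A.1 next.

### Analysis

**Claim C.1.** *Every bounded stopping time $N$ of the coins satisfies $E|S_N|\le\gamma E\sqrt{Q_N}+5$.*

*Proof.* Let

$$\psi(x)=\gamma e^{-\gamma^2/2}\Big(x\int_0^xe^{y^2/2}dy-e^{x^2/2}\Big),\qquad\Psi(\theta,s)=\sqrt\theta\,\psi(s/\sqrt\theta).$$

The function $\psi$ is even, with $\psi(\gamma)=0$, $\psi'(\gamma)=1$ and $\psi''\ge\gamma e^{-\gamma^2/2}>\frac12$. Its minimum $\psi(0)$ lies in $(-1,0)$. Also $\Psi_\theta+\frac12\Psi_{ss}=0$.

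Thus $\Psi(1+s,B_s)$ is a local martingale. Up to time $\sigma_N$ it is bounded below by the integrable variable $-\sqrt{1+\sigma_N}$. Fatou's lemma gives $E\Psi(1+\sigma_N,S_N)\le0$.

Expanding $\psi$ about $\gamma$ shows that $\Psi\ge F$, where

$$F(\theta,s)=|s|-\gamma\sqrt\theta+\frac{(|s|-\gamma\sqrt\theta)^2}{4\sqrt\theta}=\frac{s^2}{4\sqrt\theta}+\Big(1-\frac\gamma2\Big)|s|-\gamma\Big(1-\frac\gamma4\Big)\sqrt\theta .$$

This function is convex and decreasing in $\theta$. By (13), the conditional mean of $\sigma_N$ given all the coins is

$$\frac{1+h}3U_0+\frac{1+b}3U_1\le\max\{U_0,U_1\}=Q_N+|S_N|.$$

Put $y=\sqrt{1+Q_N+|S_N|}\ge1$. Conditional Jensen's inequality gives $EF(y^2,S_N)\le0$.

Finally, let $\zeta=|S_N|-\gamma y$. Then $y-\sqrt{Q_N}\le(1+|S_N|)/y\le1+\gamma+\zeta/y$. Using $\gamma\zeta\le\zeta^2/4+\gamma^2$,

$$|S_N|-\gamma\sqrt{Q_N}\le\zeta+\gamma+\gamma^2+\gamma\zeta/y\le F(y^2,S_N)+\gamma+2\gamma^2.$$

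Since $\gamma+2\gamma^2<5$, the claim follows. ∎

Now take any plan with binary demands. Periods with $a_j=a_j'$ are determined by the past and add nothing to $\Lambda$. Deleting them cannot increase $\Phi$. What remains is a sequence of coin periods stopped at a bounded stopping time $N$. By (12) and Claim C.1,

$$E\Lambda=EQ_N+\tfrac12E|S_N|\le E\Phi.$$

So the binary algorithm exists. Integrating its guarantee over the layers, and using (3), (11) and the concavity of the square root, gives the upper bound in Theorem 4.4.

### C.1 Optimality of the Coefficient

**Theorem C.2.** (Davis [4], case $p=1$.) *The smallest constant $A$ such that $E|B_\tau|\le A\,E\sqrt\tau$ for all Brownian stopping times $\tau$ with $E\sqrt\tau<\infty$ is $\gamma$.*

Suppose an algorithm achieves coefficient $\gamma'/2$, where $0<\gamma'<\gamma$, with additive constant $C$. Let the demands follow the coins. By (4) and (12), every integrable stopping time $N$ of the Brownian filtration sampled at the times $\sigma_j$ satisfies

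$$E|S_N|\le\gamma'E\sqrt{\mu N}+2C.\tag{14}$$

By Theorem C.2, some stopping time $\tau$ has $E|B_\tau|>\gamma'E\sqrt\tau$. By truncation and Fatou's lemma, we may take it to be bounded. For $a\ge1$, Brownian scaling gives a stopping time $\tau_a$ such that $(\tau_a,B_{\tau_a})$ is distributed as $(a^2\tau,aB_\tau)$.

Let $N$ be the first $j$ with $\sigma_j\ge\tau_a$. Between $\tau_a$ and $\sigma_N$ the motion stays in an interval of length $1$. Hence $|S_N-B_{\tau_a}|\le1$ and $E(\sigma_N-\tau_a)\le\frac14$. Wald's identities give

$$\mu EN=E\sigma_N=O(a^2),\qquad E(\sigma_N-\mu N)^2=\mathrm{Var}(\sigma_1)\,EN=O(a^2).$$

It follows that

$$E\sqrt{\mu N}\le E\sqrt{\tau_a}+E\sqrt{\sigma_N-\tau_a}+E|\sigma_N-\mu N|^{1/2}\le aE\sqrt\tau+O(\sqrt a).$$

Since $E|S_N|\ge aE|B_\tau|-1$, this contradicts (14) for large $a$. The proof of Theorem 4.4 is complete. ∎
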